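\documentclass[a4paper,12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\def\proof{\noindent{\bf Proof.}\ }
\def\qed{$\hfill\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ccone}{\overline{\rm cone}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{\bf The Objective Maps for Which Approximate Proper Efficiency Is All or Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
In linear vector optimization, either no $e$-efficient solution is $e$-properly efficient or all of them are. We determine the smooth objective maps of full rank that have this dichotomy on every polytope. For any solid pointed closed convex ordering cone, the dichotomy is equivalent to the conclusion of Isermann's theorem, and also to a pointwise inequality for the second derivative. For every polyhedral cone, we classify the maps that have the dichotomy for both minimization and maximization. If the cone is indecomposable, such a map, assumed only to be $C^1$ and of full rank at one point, is real analytic and belongs to one of three explicit families: additive, multiplicative, or elliptic. If moreover it is defined on the whole space, then it is affine. For an open dense set of ordering cones in $\R^m$, $m\geq3$, only the linear fractional maps with a common denominator remain.

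\noindent{\bf Mathematics Subject Classification (2010).}\ 90C29, 90C26, 90C32, 53A60.

\noindent{\bf Key Words.}\ Vector optimization; proper efficiency; $e$-proper efficiency; Isermann's theorem; pseudolinear function; polyhedral cone; converse of Abel's theorem.
\end{quote}

\section{Introduction}

An efficient solution of a vector optimization problem may allow unbounded trade-offs between the criteria. Geoffrion~\cite{GE68} called a solution \textit{properly efficient} when this does not happen. Borwein~\cite{Bo77} and Benson~\cite{Be79} carried the notion over to general ordering cones. A basic question is for which problems the distinction between efficiency and proper efficiency disappears.

\medskip
Three answers are classical for the nonnegative orthant. Every efficient solution is properly efficient in a linear problem (Isermann~\cite{I74}), in a linear fractional problem on a polytope (Choo~\cite{Choo84}), and, under a mild additional assumption, in a pseudolinear problem (Chew and Choo~\cite{CC84}). Linear fractional problems with unbounded constraint sets are treated in~\cite{HYY20,HY22}. Related work concerns the existence of properly efficient solutions~\cite{JLP26,KMPT21} and transformations that preserve them~\cite{ZS19}.

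\medskip
Approximate versions of proper efficiency go back to Li and Wang~\cite{LW98}, Liu~\cite{Liu99}, and Rong and Ma~\cite{RM00}. Tuyen~\cite{T22} extended Choo's theorem to this setting. Huong~\cite[Theorem~5.4]{H23} then found a dichotomy for linear problems ordered by any pointed polyhedral cone $K$. For each $e\in K\setminus\{0\}$, if one $e$-efficient solution is $e$-properly efficient, then all of them are.

\medskip
Each of these coincidence theorems starts from a chosen class of objectives. We ask the converse question. \textit{Given the ordering cone, what are all the objective maps for which the dichotomy holds on every polytope?}

\medskip
Our first goal is a necessary and sufficient condition for an arbitrary solid cone (Theorem~\ref{criterion}). It concerns $C^2$ submersions and can be checked point by point.

Our second and main goal is an explicit list. The classical theorems apply to minimization and maximization alike, so we classify the maps with this two-sided property, for every polyhedral cone (Theorem~\ref{main} and Remark~\ref{reading}). For the orthant, they are the maps with pseudolinear components. For an indecomposable cone there are exactly three families. The criteria attached to the facets of the cone are roots of polynomials, logarithms of such roots, or zeros of elliptic functions, where the coefficients depend affinely on the decision variable. Among maps defined on the whole space, only the affine ones survive (Corollary~\ref{entire}), which is a converse of Huong's theorem.

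We also show that, for an open dense set of cones, polyhedral or not, the two-sided property forces a linear fractional map with a common denominator (Theorem~\ref{generic}). We do not obtain an explicit list for every nonpolyhedral cone. Example~\ref{lorentz} shows that further maps occur there.

\medskip
The classification uses the converse of Abel's theorem from web geometry~\cite{Gr76,PP15}. When the facet normals satisfy only one linear relation, its geometric part belongs to the classical theory of linear webs that began with Graf and Sauer~\cite{GS24}; see~\cite{BB38}. What we add is the passage from proper efficiency to webs and the treatment of an arbitrary system of facets, without any general position assumption. Related rigidity theorems, for maps preserving lines in finitely many directions, appear in~\cite{AS17}.

\medskip
Section~\ref{S2} fixes the terminology and collects auxiliary facts. The general criterion is proved in Section~\ref{S3} and illustrated in Section~\ref{S4}. Polyhedral cones are the subject of Section~\ref{S5}, and generic cones that of Section~\ref{S6}.

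\section{Preliminaries}\label{S2}

Throughout, $m\geq2$, the set $\Omega\subset\R^n$ is nonempty, open and convex, and $f:\Omega\to\R^m$ is a $C^1$ map. It is a \textit{submersion} if $Df(x)$ is onto for every $x\in\Omega$. It is \textit{projective} if $f(x)=(Ax+a)/q(x)$, where $q$ is affine and positive on $\Omega$.

An \textit{ordering cone} is a pointed closed convex cone $K\subset\R^m$ with nonempty interior. Its dual is $K^*=\{\ell:\ip{\ell}{y}\geq0\ \forall y\in K\}$. We write $\ccone\,D$ for the closure of the cone generated by $D$. A \textit{polytope} is a nonempty bounded polyhedral convex set. For $X\subset\Omega$, we study the problem

\medskip
\hskip1cm (VP)\hskip1.5cm Minimize $f(x)$ with respect to $K$, subject to $x\in X$.

\begin{Definition}{\rm (See \cite{Be79,H23,RM00}) Let $e\in K$, $\bar x\in X$, and $p=f(\bar x)-e$. The point $\bar x$ is \textit{$e$-efficient} if $(f(X)-p)\cap(-K)\subset\{0\}$. It is \textit{$e$-properly efficient} if
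$$\ccone\,[f(X)+K-p]\cap(-K)=\{0\}.$$}
\end{Definition}

The two solution sets are denoted by $E_e$ and $E_e^{Be}$, or by $E$ and $E^{Be}$ when $e=0$. Clearly $E_e^{Be}\subset E_e$. For $K=\R^m_+$, this notion of properness agrees with the one defined by bounded trade-offs~\cite[Theorem~3.3]{H23}.

\begin{Lemma}\label{dropK}{\rm (See \cite[Lemma~2.5]{H23})}
For a nonempty set $D\subset\R^m$, the equalities $\ccone\,(D+K)\cap(-K)=\{0\}$ and $\ccone\,D\cap(-K)=\{0\}$ are equivalent.
\end{Lemma}

\begin{Definition}{\rm The map $f$ has the \textit{dichotomy property} for $K$ if, for every polytope $X\subset\Omega$ and every $e\in K\setminus\{0\}$, either $E_e^{Be}=\emptyset$ or $E_e^{Be}=E_e$. The property is \textit{two-sided} if it holds for both $K$ and $-K$.}
\end{Definition}

\begin{Remark}{\rm Our results need assumptions on smoothness and rank. A continuous piecewise affine map sends polytopes to finite unions of polytopes, so it has the two-sided property for every $K$. So does any map with values in a hyperplane $\ell^\perp$, where $\ell\in{\rm int}\,K^*$.}
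\end{Remark}

The next lemma is the source of all our necessary conditions.

\begin{Lemma}\label{bad}
Suppose that $Df(x)$ is onto, $Df(x)v\in-K\setminus\{0\}$, and $f(x+tv)-f(x)\notin-K$ for all small $t>0$. Then there are a polytope $X\subset\Omega$ and a vector $e\in{\rm int}\,K$ such that $E^{Be}\neq E$ and $\emptyset\neq E_e^{Be}\neq E_e$.
\end{Lemma}
\proof Choose $w$ with $Df(x)w\in{\rm int}\,K$, and put $X=\{x+tv+sw:0\leq t,s\leq\delta\}$. For small $\delta>0$, we have $X\subset\Omega$, the hypothesis holds for $t\in(0,\delta]$, and $Df(z)w\in{\rm int}\,K$ for all $z\in X$. Hence $f(x+tv+sw)-f(x+tv)\in{\rm int}\,K$ when $s>0$.

If $f(x+tv+sw)-f(x)\in-K$, then $f(x+tv)-f(x)\in-K$. This gives $t=0$, and then $s=0$ by pointedness. So $x\in E$. As $Df(x)v\in\ccone\,[f(X)-f(x)]$, we have $x\notin E^{Be}$.

Let $\hat x=x+\delta w$ and $e=f(\hat x)-f(x)\in{\rm int}\,K$. Since $f(\hat x)-e=f(x)$, the point $\hat x$ lies in $E_e\setminus E_e^{Be}$. Finally, let $x^*$ minimize $\ip{\ell}{f}$ on $X$ for some $\ell\in{\rm int}\,K^*$. Then $\ip{\ell}{\cdot}$ is nonnegative on $f(X)+K-f(x^*)+e$ and negative on $-K\setminus\{0\}$. Thus $x^*\in E_e^{Be}$. \qed

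A real $C^1$ function $u$ on an open set is called \textit{flat} if $\nabla u$ never vanishes and, near each point $x$, the level set through $x$ coincides with the hyperplane $x+\nabla u(x)^\perp$. On a convex set, these are the nonconstant $C^1$ pseudolinear functions of~\cite{CC84}. We need the following known property.

\begin{Lemma}\label{sign}
If $u$ is flat on an open convex set containing $x$ and $z$, then $u(z)-u(x)$ and $\ip{\nabla u(x)}{z-x}$ are both positive, both negative, or both zero.
\end{Lemma}
\proof Put $\varphi(t)=u(x+t(z-x))$ for $t\in[0,1]$. If $\varphi'(t_0)=0$, then $\varphi$ is constant near $t_0$ by flatness. The zero set of $\varphi'$ is therefore open and closed, and $\varphi'$ has constant sign. \qed

\section{Criteria for the Dichotomy Property}\label{S3}

The criterion of this section rests on a second-order necessary condition and a first-order sufficient condition.

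\begin{Proposition}\label{nec}{\rm (A necessary condition)}
Let $f$ be a $C^2$ submersion. Suppose that $f$ has the dichotomy property, or that $E^{Be}=E$ for every polytope in $\Omega$. Then, for all $x\in\Omega$, $v\in\R^n$ and $\ell\in K^*$,
\begin{equation}\label{second}
Df(x)v\in-K,\ \ \ip{\ell}{Df(x)v}=0\quad\Longrightarrow\quad\ip{\ell}{D^2f(x)(v,v)}\leq0.
\end{equation}
\end{Proposition}
\proof Let $(x,v,\ell)$ violate~\eqref{second}. We first arrange that $Df(x)v\neq0$. Suppose that $Df(x)v=0$. The vector $\ell$ is a sum of vectors on extreme rays of $K^*$, and these are boundary points because $m\geq2$. Replacing $\ell$ by one of them, we may assume that $\ip{\ell}{y}=0$ for some $y\in K\setminus\{0\}$. Now replace $v$ by $v+\delta w$, where $Df(x)w=-y$ and $\delta>0$ is small.

By Taylor's formula, $\ip{\ell}{f(x+tv)-f(x)}>0$ for small $t>0$. So $f(x+tv)-f(x)\notin-K$, and Lemma~\ref{bad} contradicts either hypothesis. \qed

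For $Y\subset\R^m$, let $Y^\infty$ be the set of all limits of sequences $t_ky^k$ with $y^k\in Y$ and $t_k\to0^+$.

\begin{Proposition}\label{suf}{\rm (A sufficient condition)}
Suppose that, for all $x,z\in\Omega$,
\begin{equation}\label{first}
Df(x)(z-x)\in-K\quad\Longrightarrow\quad f(z)-f(x)\in-K.
\end{equation}
Let $X\subset\Omega$ be a nonempty polyhedral convex set such that every bounded subset of $f(X)$ is the image of a bounded subset of $X$. If $f(X)^\infty\cap(-K)\neq\{0\}$, then $E_e^{Be}=\emptyset$ for all $e\in K$. Otherwise, $E_e^{Be}=E_e$ for all $e\in K$.
\end{Proposition}
\proof The first assertion holds because $f(X)^\infty\subset\ccone\,[f(X)-p]$ for every $p$.

Assume that $f(X)^\infty\cap(-K)=\{0\}$ and that $\hat x\in E_e\setminus E_e^{Be}$. Put $p=f(\hat x)-e$. By Lemma~\ref{dropK}, there are $x^k\in X$ with $f(x^k)\neq p$ and
$$\frac{f(x^k)-p}{\|f(x^k)-p\|}\to w\in-K.$$
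The sequence $\{f(x^k)\}$ is bounded, since $w\notin f(X)^\infty$. By the assumption on $X$, we may suppose that $x^k\to\bar x\in X$. Then $f(\bar x)-p=\|f(\bar x)-p\|w\in-K$. As $\hat x\in E_e$, this gives $f(\bar x)=p$.

Put $A=Df(\bar x)$. Let $z\in X$ satisfy $A(z-\bar x)\in-K$. By~\eqref{first}, $f(\bar x+t(z-\bar x))-p\in-K$ for $t\in[0,1]$. All these vectors vanish because $\hat x\in E_e$. Thus
\begin{equation}\label{fibre}
z\in X,\ A(z-\bar x)\in-K\quad\Longrightarrow\quad f(z)=p,\ \ A(z-\bar x)=0.
\end{equation}

Let $Z=\{z\in X:A(z-\bar x)=0\}$. Hoffman's error bound~\cite{Ho52} provides $c>0$ and $z^k\in Z$ with $\|x^k-z^k\|\leq c\|A(x^k-\bar x)\|$. By~\eqref{fibre}, $f(z^k)=p$ and $A(x^k-\bar x)\neq0$. Since $z^k\to\bar x$ and $f$ is $C^1$,
$$f(x^k)-p=f(x^k)-f(z^k)=A(x^k-\bar x)+o(\|A(x^k-\bar x)\|).$$
So $w$ lies in the closure of $A({\rm cone}(X-\bar x))$. This cone is polyhedral, hence closed. Therefore $w=\tau A(z-\bar x)$ with $\tau>0$ and $z\in X$. Now~\eqref{fibre} yields $w=0$, although $\|w\|=1$. \qed

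\begin{Theorem}\label{criterion}{\rm (A criterion for the dichotomy property)}
For any ordering cone $K$ and any $C^2$ submersion $f$, the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $f$ has the dichotomy property for $K$;
\item[{\rm(b)}] $E^{Be}=E$ for every polytope $X\subset\Omega$;
\item[{\rm(c)}] condition~\eqref{second} holds;
\item[{\rm(d)}] condition~\eqref{first} holds.
\end{itemize}
\end{Theorem}
\proof By Proposition~\ref{nec}, each of (a) and (b) implies (c). By Proposition~\ref{suf}, (d) implies both (a) and (b), because $f(X)^\infty=\{0\}$ for a polytope $X$. We derive (d) from (c) by an invariance argument of Nagumo's type~\cite{Na42}.

Let $v=z-x$ satisfy $Df(x)v\in-K$. For $t\in[0,1]$, put $x_t=x+tv$ and $y(t)=-Df(x_t)v$. Let $\pi(t)$ be the metric projection of $y(t)$ onto $K$. Then $\ell(t):=\pi(t)-y(t)$ belongs to $K^*$ and is orthogonal to $\pi(t)$. The function $\rho(t)=\frac12{\rm dist}(y(t),K)^2$ is differentiable, with
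$$\rho'(t)=\ip{\ell(t)}{D^2f(x_t)(v,v)}.$$
The operators $Df(x_t)$ have uniformly bounded right inverses. So there are vectors $v_t$ with $Df(x_t)v_t=-\pi(t)$ and $\|v_t-v\|\leq c\|\ell(t)\|$. By~\eqref{second}, $\ip{\ell(t)}{D^2f(x_t)(v_t,v_t)}\leq0$. Consequently, $\rho'\leq c'\|\ell\|^2=2c'\rho$ for some constant $c'$. Since $\rho(0)=0$, Gronwall's inequality gives $y(t)\in K$ for all $t$. Hence $f(z)-f(x)=-\int_0^1y(t)\,dt\in-K$. \qed

\begin{Remark}\label{classes}{\rm Condition~\eqref{first} is a form of pseudoconcavity with respect to $K$. It holds for $K$-concave maps. It holds for projective maps and every cone, since then $f(z)-f(x)=\frac{q(x)}{q(z)}Df(x)(z-x)$. By Lemma~\ref{sign}, it holds for both $K$ and $-K$ if $K=\{y:\ip{\ell_i}{y}\geq0,\ i=1,\dots,N\}$ and each $\ip{\ell_i}{f}$ is flat or constant.

The proof of Proposition~\ref{suf} uses neither the rank of $Df$ nor the interior of $K$. For affine $f$, its assumption on $X$ follows from Hoffman's bound. So the proposition contains the theorems of Choo, Tuyen and Huong quoted in the introduction.}
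\end{Remark}

\section{Illustrative Examples}\label{S4}

Choo's theorem does not survive a change of the ordering cone.

\begin{Example}{\rm Let $K=\{y\in\R^2:0\leq y_2\leq y_1\}$, $\Omega=\{x\in\R^2:x_1>0\}$, and $f(x)=(x_2/x_1,-x_1)$. For $x=(1,1)$, $v=(1,0)$ and $\ell=(1,-1)$, we have $Df(x)v=(-1,-1)\in-K$ and $\ip{\ell}{D^2f(x)(v,v)}=2$. By Theorem~\ref{criterion}, this linear fractional map lacks the dichotomy property.}
\end{Example}

For a circular cone, a nonlinear polynomial map can have the dichotomy on all polyhedral convex sets.

\begin{Example}\label{lorentz}{\rm Let $K=\{y\in\R^3:y_1\geq0,\ y_3\geq0,\ y_1y_3\geq y_2^2\}$, $\Omega=\R^3$, and
$$f(x)=\Big(x_1,\ x_2-\tfrac12x_1^2,\ x_3-x_1x_2+\tfrac13x_1^3\Big).$$
The vector $y(t)=Df(x+tv)v$ satisfies $y'=(0,-y_1^2,-2y_1y_2)$. So $y_1$ and $y_1y_3-y_2^2$ are constant, and $y$ is constant if $y_1=0$. Hence $y(t)$ stays in $K$, or in $-K$, if it starts there. Thus~\eqref{first} holds for both cones. Since $f$ has a polynomial inverse, Proposition~\ref{suf} applies to every polyhedral convex set in $\R^3$. (Geometrically, the lines with $y_1y_3=y_2^2$ form a conformally flat quadratic line complex; see~\cite{FM15} for this notion.)}
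\end{Example}

The last two examples display the maps of the classification below.

\begin{Example}\label{three}{\rm Let $K=\{y\in\R^3_+:y_3\leq y_1+y_2\}$, a cone with four facets. Let $\wp$ be the Weierstrass function of a rectangular lattice. Consider any one of the equations
\begin{align*}
t^4+x_1t^2+x_2t+x_3&=0,\\
\exp(4t)+x_1\exp(3t)+x_2\exp(2t)+x_3\exp(t)+1&=0,\\
\wp''(t)+x_1\wp'(t)+x_2\wp(t)+x_3&=0.
\end{align*}
Any four small distinct nonzero real numbers with sum zero are simple solutions for a unique $x\in\R^3$, which depends smoothly on them. On a small ball $\Omega$ around such a point we obtain real solutions $t_1(x),\dots,t_4(x)$ with sum zero, and $f=(t_1,t_2,-t_3)$ is a local diffeomorphism.

The four facets of $K$ correspond to the functions $t_1,t_2,-t_3,-t_4$. These are flat, because for fixed $t$ the equation describes a plane. By Remark~\ref{classes} and Proposition~\ref{suf}, $f$ has the two-sided dichotomy property.}
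\end{Example}

\begin{Example}\label{logs}{\rm We call $K$ an \textit{order cone} if, in suitable linear coordinates $y_1,\dots,y_m$ and with $y_0:=0$, it is defined by inequalities of the form $y_a\leq y_b$. In these coordinates, let
\begin{equation}\label{logmap}
f=c\,\Big(\log\frac{p_1}{p_0},\dots,\log\frac{p_m}{p_0}\Big),
\end{equation}
where $c\in\R\setminus\{0\}$ and $p_0,\dots,p_m$ are affine and positive on $\Omega$. Each function $c\log(p_b/p_a)$ is flat or constant. So $f$ has the two-sided dichotomy property.}
\end{Example}

\section{Classification for Polyhedral Ordering Cones}\label{S5}

In this section $K=\{y:\ip{\ell_i}{y}\geq0,\ i\in J\}$, where $J=\{1,\dots,N\}$ and no inequality is redundant. The vectors $\ell_i$ span $\R^m$ and are pairwise nonparallel. We call $u_i=\ip{\ell_i}{f}$ the \textit{facet criteria}. The open set where $Df$ is onto is denoted by $\Omega_0$.

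\begin{Theorem}\label{flat}
If $f$ has the two-sided dichotomy property, then all facet criteria are flat on $\Omega_0$. Conversely, if they are flat on $\Omega$, then $f$ has the two-sided dichotomy property.
\end{Theorem}
\proof The converse follows from Remark~\ref{classes} and Proposition~\ref{suf}. For the first assertion, fix $i\in J$ and $x^0\in\Omega_0$. Choose $v^0$ such that $-Df(x^0)v^0$ lies in the relative interior of the $i$-th facet. There are balls $B\subset\Omega_0$ around $x^0$ and $V$ around $v^0$ with $\ip{\nabla u_j(x)}{v}<0$ for all $j\neq i$, $x\in B$ and $v\in V$.

We claim that $u_i$ is constant on any segment $[x,x+\tau v]\subset B$, with $v\in V$ and $\tau>0$, at whose endpoints it takes equal values. If its minimum on the segment is smaller than this common value, apply Lemma~\ref{bad} at the last minimizer, with the direction $v$ and the cone $K$. If its maximum is larger, apply the lemma at the first maximizer, with $-v$ and $-K$. Either case contradicts the hypothesis, which proves the claim.

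Take coordinates $(a,b)\in\R^{n-1}\times\R$ centered at $x^0$, in which the level set of $u_i$ through $x^0$ is a $C^1$ graph $b=g(a)$ with $\nabla g(0)=0$. Then $v^0=(a^0,0)$ with $a^0\neq0$. For $\alpha$ near $a^0$, the chords of this graph that are near the origin and lie over the direction $\alpha$ have directions in $V$. By the claim, $g$ is affine along these directions on a fixed small ball. So $\partial_\alpha^2g=0$ in the sense of distributions for an open set of vectors $\alpha$. All second derivatives of $g$ vanish, and $g=0$. \qed

Two lemmas prepare the main theorem. The proof of the first adapts the classical method of traces (see~\cite{HP99,W84}) to $C^1$ data.

\begin{Lemma}\label{analytic}
Let $u_1,\dots,u_k$ be flat functions on an open set, with pairwise nonparallel gradients at every point. If $\sum_ic_iu_i=0$ with all $c_i\in\R\setminus\{0\}$, then each $u_i$ is real analytic.
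\end{Lemma}
\proof We work near a given point, taken as the origin. In generic linear coordinates $(a_1,\dots,a_{n-1},b)$, we have $\partial_bu_i\neq0$, and for each $j$ the $k$ ratios $\partial_{a_j}u_i/\partial_bu_i$ are distinct. Fix $j$ and put
$$\xi_i=\frac{\partial_{a_j}u_i}{\partial_bu_i},\qquad\rho_i=c_i\partial_bu_i,\qquad w_r=\sum_i\rho_i\xi_i^r\quad(r\geq0).$$
By Lemma~\ref{sign}, $\xi_i$ is a continuous function of $u_i$. So $\sum_ic_i\xi_i^r\,du_i$ is the differential of a $C^1$ function, whose partial derivatives in $b$ and $a_j$ are $w_r$ and $w_{r+1}$. Thus $\partial_bw_{r+1}=\partial_{a_j}w_r$ in the sense of distributions. Since $w_0=0$, we get $\partial_b^rw_r=0$. As $w_r$ is continuous, $w_r(0,b)$ is a polynomial in $b$.

The map $(\rho,\xi)\mapsto(w_0,\dots,w_{2k-1})$ has the confluent Vandermonde Jacobian $\pm\prod_i\rho_i\prod_{i<i'}(\xi_i-\xi_{i'})^4$, which is nonzero. Hence $\rho_i(0,b)$ and $\xi_i(0,b)$ are analytic. This holds for every $j$, so $\nabla u_i(0,b)$ and $u_i(0,b)$ are analytic in $b$. The equation $\ip{\nabla u_i(0,s)}{(a,b-s)}=0$ now defines an analytic function $s(a,b)$ near the origin. By Lemma~\ref{sign}, $u_i(a,b)=u_i(0,s(a,b))$. \qed

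\begin{Lemma}\label{abel}{\rm (The converse of Abel's theorem; see \cite{Gr76} and \cite[Section~4.1]{PP15})}
Let $\Gamma_1,\dots,\Gamma_k$ be germs of smooth complex curves in $\mathbb P^n(\CC)$, $n\geq2$, which meet a hyperplane $H_0$ transversally at $k$ distinct points. Let $\omega_i$ be a nonzero holomorphic $1$-form on $\Gamma_i$. For hyperplanes $H$ near $H_0$, put $\pi_i(H)=H\cap\Gamma_i$. If $\sum_i\pi_i^*\omega_i=0$, then the germs lie on a reduced algebraic curve of degree $k$, and the $\omega_i$ are restrictions of a rational $1$-form on this curve.
\end{Lemma}

A \textit{dependence} is a vector $c\in\CC^J$ with $\sum_ic_i\ell_i=0$. A \textit{circuit} is a minimal set $C\subset J$ for which the vectors $\ell_i$, $i\in C$, are linearly dependent. A circuit has at least three elements and supports a real dependence, unique up to a factor. These dependences span all others. At a point of $\Omega_0$, the gradients $\nabla u_i$ have the same dependences as the $\ell_i$.

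The cone $K$ is \textit{indecomposable} if it is not a sum of two nonzero cones lying in complementary subspaces. Equivalently, $J$ cannot be split into two nonempty parts whose normals span complementary subspaces. By a theorem of Whitney (see~\cite[Chapter~4]{Ox11}), this holds if and only if any two indices lie in a common circuit.

A \textit{block system} is a partition of $J$ into \textit{blocks}, together with numbers $\lambda_i\in\CC\setminus\{0\}$, such that $c_i/\lambda_i$ is constant on each block for every dependence $c$. The partition into singletons always qualifies. In the next theorem and its proof, affine functions may have complex coefficients.

\begin{Theorem}\label{main}
Let $K$ be an indecomposable polyhedral ordering cone. Let $f$ be a $C^1$ map whose derivative is onto at some point. Then $f$ has the two-sided dichotomy property if and only if $f$ is a submersion and there are a block system and constants $\kappa_i\in\CC$ such that the functions $t_i=\lambda_iu_i+\kappa_i$ satisfy one of the following conditions.
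\begin{itemize}
\item[{\rm(A)}] {\rm(Additive type)} There is an affine function $q$ without zeros in $\Omega$ such that, for each block $S$, the coefficients of the polynomial
$$q(x)\prod_{i\in S}\big(T-t_i(x)\big)$$
are affine in $x$.
\item[{\rm(M)}] {\rm(Multiplicative type)} $K$ is an order cone, and for each block $S$ there is an affine function $q_S$ without zeros in $\Omega$ such that the coefficients of the polynomial
$$q_S(x)\prod_{i\in S}\big(T-\exp t_i(x)\big)$$
are affine in $x$.
\item[{\rm(E)}] {\rm(Elliptic type)} $N=m+1$, the only block is $J$, and there are a lattice in $\CC$, with Weierstrass sigma function $\sigma$, and a function $w:\Omega\to\CC\setminus\{0\}$ such that
$$w(x)\prod_{i\in J}\sigma\big(T-t_i(x)\big)$$
is affine in $x$ for every $T\in\CC$.
\end{itemize}
In all three cases, $f$ is real analytic.
\end{Theorem}
\proof \textit{Sufficiency.} Fix $i\in J$ and $x^1\in\Omega$. Choose $T$ so that the $i$-th factor of the relevant product vanishes at $x^1$. The product is then an affine function which vanishes on the $C^1$ hypersurface $\{u_i=u_i(x^1)\}$. It is not identically zero. Indeed, each $u_j$ is an open map, so each factor vanishes only on a closed nowhere dense set. The hypersurface therefore lies in a real hyperplane. Thus $u_i$ is flat, and Theorem~\ref{flat} applies.

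\medskip
\textit{Necessity.} Every index lies in a circuit. By Theorem~\ref{flat} and Lemma~\ref{analytic}, the $u_i$ are flat and $f$ is analytic on $\Omega_0$. Fix $x^0\in\Omega_0$ and extend $f$ holomorphically to a neighborhood of $x^0$ in $\CC^n$. Steps 1--5 take place in this neighborhood.

\medskip
\textit{Step 1: The blocks.} Let $\mathcal A$ be the space of complex affine functions on $\CC^n$. The hyperplanes $H_x=\{[h]:h(x)=0\}$, $x\in\CC^n$, form an open set of hyperplanes of $\mathbb P(\mathcal A)$.

On a line through $x^0$ transversal to the level set of $u_i$, let $x(s)$ be the point where $u_i=s$. The function $h_s=du_i(x(s))(\,\cdot-x(s))$ is an equation of the hyperplane $\{u_i=s\}$. It is holomorphic in $s$, and $\partial_sh_s(x^0)=-1$ at $s=u_i(x^0)$. So $\gamma_i(s)=[h_s]$ is a smooth curve germ transversal to $H_{x^0}$, and it meets $H_x$ at $\gamma_i(u_i(x))$. The $N$ points $\gamma_i(u_i(x^0))$ are distinct.

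Let $C$ be a circuit with dependence $c$. Since $\sum_{i\in C}c_i\,du_i=0$, Lemma~\ref{abel} applies to the germs $\gamma_i$ and the forms $c_i\,ds$, $i\in C$. Hence the Zariski closure $Z_i$ of $\gamma_i$ is an irreducible curve, and $\bigcup_{i\in C}Z_i$ has degree at most $|C|$. By B\'ezout's theorem, this union meets $H_{x^0}$ only at the points $\gamma_i(u_i(x^0))$, $i\in C$, and all these intersections are simple.

Put $i$ and $j$ in the same block if $Z_i=Z_j$. The preceding paragraph shows that every circuit is a union of blocks, and that the curve $Z_S$ of a block $S$ has degree $|S|$. Let $\nu_S:\widetilde Z_S\to Z_S$ be the normalization. For $i\in S$, let $z_i(x)\in\widetilde Z_S$ be the point over $\gamma_i(u_i(x))$. It is a locally biholomorphic function of $u_i(x)$, and $\sum_{i\in S}z_i(x)$ is the divisor cut out by $H_x$.

\medskip
\textit{Step 2: A uniqueness principle.} By a \textit{relation} on a circuit $C$ we mean a family $\eta=(\eta_S)_{S\subset C}$ of meromorphic $1$-forms on the curves $\widetilde Z_S$ such that
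$$\sum_{S\subset C}\sum_{i\in S}z_i^*\eta_S=0.$$
Lemma~\ref{abel} gives a relation $\omega$ with $z_i^*\omega_S=c_i\,du_i$. None of the forms $\omega_S$ is zero. Up to a constant factor, $\omega_S$ does not depend on the circuit containing $S$, as one sees on a single germ. We claim that
\begin{equation}\label{unique}
\mbox{every relation on $C$ is a constant multiple of $\omega$.}
\end{equation}
Indeed, $z_i^*\eta_S=\varphi_i(u_i)\,c_i\,du_i$ with $\varphi_i$ meromorphic. At each point, the differentials $du_i$, $i\in C$, have only one dependence up to a factor. So $\varphi_i(u_i)=\varphi_j(u_j)$ for $i,j\in C$. Since $du_i\wedge du_j\neq0$ for $i\neq j$, all the $\varphi_i$ equal one constant. The identity theorem gives~\eqref{unique}.

\medskip
\textit{Step 3: A curve of positive genus.} Suppose that some $\widetilde Z_S$ has genus $g\geq1$, and let $C\supset S$ be a circuit. The divisors $\sum_{i\in S}z_i(x)$ are linearly equivalent. By Abel's theorem, every holomorphic form on $\widetilde Z_S$, together with the zero form on the other blocks, is a relation on $C$. So~\eqref{unique} gives $C=S$ and $g=1$, and $\omega_S$ is holomorphic. As this applies to every circuit meeting $S$, indecomposability yields $S=J$ and $N=m+1$.

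Write $\widetilde Z_S=\CC/\Lambda$. Then $\omega_S$ is a multiple of $dT$. So $z_i$ lifts to a function $t_i=\lambda_iu_i+\kappa_i$, and $\sum_it_i$ is constant. Represent $\nu_S(T)$ by the affine function $P(T;\cdot)$ with $P(T;x^0)=1$. For fixed $x$, the function $P(\cdot\,;x)$ is elliptic, with divisor $\sum_iz_i(x)-\sum_iz_i(x^0)$. Consequently,
$$P(T;x)=w(x)\prod_{i\in J}\frac{\sigma(T-t_i(x))}{\sigma(T-t_i(x^0))}$$
for some $w(x)\neq0$. This is the identity in (E) near $x^0$.

\medskip
\textit{Step 4: The poles on rational curves.} Suppose now that all $\widetilde Z_S$ have genus zero, and fix a circuit $C$. For each $S\subset C$, choose a coordinate $T$ on $\widetilde Z_S$ such that $\infty$ is neither a pole of $\omega_S$ nor one of the points $z_i(x^0)$. Then $\nu_S(T)=[P_S(T;\cdot)]$, where
\begin{equation}\label{factor}
P_S(T;x)=a_S(x)\prod_{i\in S}(T-z_i(x))
\end{equation}
is a polynomial in $T$ with coefficients in $\mathcal A$, and $P_S(T;\cdot)\neq0$ for every $T$. For a pole $\tau$ of $\omega_S$, put $q_\tau=P_S(\tau;\cdot)$ and $p_\tau=\partial_TP_S(\tau;\cdot)$. We call $[q_\tau]$ the \textit{image} of $\tau$. Poles belonging to different blocks are regarded as different. From~\eqref{factor},
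\begin{equation}\label{traces}
\sum_{i\in S}\frac{dz_i}{z_i-\tau}=d\log\frac{q_\tau}{a_S},\qquad\sum_{i\in S}\frac1{\tau-z_i}=\frac{p_\tau}{q_\tau}.
\end{equation}
By Newton's identities, $R_{\tau,r}:=\sum_{i\in S}(\tau-z_i)^{-r}$ equals $(p_\tau/q_\tau)^r$ plus a polynomial of degree less than $r$ in the ratios $\partial_T^jP_S(\tau;\cdot)/q_\tau$.

Expand $\omega_S$ in partial fractions:
$$\omega_S=\sum_\tau\Big(b_{\tau,0}\frac{dT}{T-\tau}+\sum_{r\geq1}b_{\tau,r}\,d\big[(\tau-T)^{-r}\big]\Big),\qquad\sum_\tau b_{\tau,0}=0.$$
The relation $\omega$ becomes
$$\sum_\tau b_{\tau,0}\,d\log q_\tau+dR=0,\qquad R:=\sum_\tau\sum_{r\geq1}b_{\tau,r}R_{\tau,r},$$
where $\tau$ now runs over the poles of all blocks of $C$. This is an identity of rational forms. It remains valid when affine functions are viewed as linear forms on $\CC^{n+1}$, because $\sum_\tau b_{\tau,0}=0$. The exact form $dR$ has no residues. So the numbers $b_{\tau,0}$ sum to zero over the poles with any given image, and hence $R$ is constant.

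Form a bipartite multigraph whose vertices are the blocks of $C$ and the images of the poles. Each pole gives an edge between its block and its image. There are two cases.

\smallskip
\textit{The multigraph contains a cycle} (possibly a double edge). Then there are distinct blocks $S_1,\dots,S_k$, with $k\geq1$, and poles $\tau_j\neq\tau_j'$ of $\omega_{S_j}$, such that $[q_{\tau_j'}]=[q_{\tau_{j+1}}]$ cyclically. By~\eqref{traces}, the forms
\begin{equation}\label{cycle}
\eta_{S_j}=d\log\frac{T-\tau_j'}{T-\tau_j}\qquad(j=1,\dots,k),
\end{equation}
with zero on the other blocks, constitute a nonzero relation. By~\eqref{unique}, $\omega$ is a multiple of it. So the cycle contains all blocks of $C$, and each $\omega_S$ has exactly two poles, both simple.

\smallskip
\textit{The multigraph has no cycle.} If all poles were simple, the two conditions on the residues $b_{\tau,0}$ would give every vertex degree at least two. So there is a multiple pole. Let $[q]$ be its image, let $r+1\geq2$ be the largest order of a pole with this image, and let $\mathcal T$ be the set of poles with this image and this order. They belong to distinct blocks, since there are no double edges.

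Multiply the constant function $R$ by $q^r$ and restrict it to the hyperplane $q=0$ in $\CC^{n+1}$. This shows that the restrictions of the powers $p_\tau^r$, $\tau\in\mathcal T$, are linearly dependent. Powers of linearly independent linear forms are linearly independent. So the $p_\tau$ are linearly dependent modulo $q$. In other words, $\sum_{\tau\in\mathcal T}\beta_\tau p_\tau/q_\tau$ is constant for some numbers $\beta_\tau$, not all zero. By~\eqref{traces}, the forms $\beta_\tau\,d[(\tau-T)^{-1}]$ constitute a nonzero relation. By~\eqref{unique}, each $\omega_S$ with $S\subset C$ has exactly one pole. This pole is double and has the image $[q]$.

\medskip
\textit{Step 5: The types {\rm(A)} and {\rm(M)}.} Any two blocks lie in a common circuit. By Step 4, either every $\omega_S$ has one double pole, with the same image $[q]$ for all blocks, or every $\omega_S$ has two simple poles.

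In the first case, move each pole to $T=\infty$. Then $\omega_S$ is a multiple of $dT$, so $z_i=t_i$ with $t_i=\lambda_iu_i+\kappa_i$. Formula~\eqref{factor} holds in the new coordinate, and its leading coefficient can be normalized to $q$. This is the identity in (A).

In the second case, move the poles to $0$ and $\infty$. Then $\omega_S$ is a multiple of $dT/T$, so $z_i=\exp t_i$. Formula~\eqref{factor} becomes the identity in (M), with $q_S=a_S$.

In both cases, and also in Step 3, the forms $c_i\,du_i$ and $\lambda_i\,du_i$, $i\in S$, are pullbacks of proportional forms on $\widetilde Z_S$. So $c_i/\lambda_i$ is constant on each block for the dependence of any circuit, and hence for every dependence. We have therefore obtained a block system.

It remains to see that $K$ is an order cone in the second case. Put $p_S=(-1)^{|S|}P_S(0;\cdot)$, so that
\begin{equation}\label{arc}
p_S/q_S=\exp\sum_{i\in S}t_i.
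\end{equation}
Take the distinct points among the $[p_S]$ and $[q_S]$ as vertices of a directed graph. For each block $S$, join $[q_S]$ to $[p_S]$ by a directed path with new inner vertices, whose arcs are labeled by the elements of $S$. Recall that a \textit{circulation} is a weighting of the arcs with equal inflow and outflow at each vertex.

By~\eqref{arc}, every circulation $(\chi_i)$ satisfies $\sum_i\chi_i\,dt_i=0$, that is, $\sum_i\chi_i\lambda_i\ell_i=0$. Conversely, by~\eqref{cycle}, the dependence of each circuit is a multiple of an identity $\sum\pm\lambda_i\ell_i=0$ taken along a cycle of this graph. So the linear relations among the vectors $\lambda_i\ell_i$ are exactly the circulations.

Since any two indices lie in a circuit, the graph is connected and all ratios $\lambda_i/\lambda_j$ are real. Write $\lambda_i=\pm\lambda\mu_i$ with $\mu_i>0$, and reverse the arcs that carry a minus sign. The vectors $\mu_i\ell_i$ then satisfy the same linear relations as the incidence vectors of the arcs. Hence the graph has $m+1$ vertices, say $0,\dots,m$, and there are linear coordinates on $\R^m$ in which $\mu_i\ip{\ell_i}{y}=y_b-y_a$ when the arc $i$ goes from $a$ to $b$. Here $y_0=0$. Thus $K$ is an order cone.

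\medskip
\textit{Step 6: Extension to $\Omega$.} The identities found near $x^0$ can all be written as
\begin{equation}\label{global}
P_\alpha(x)=w(x)F_\alpha(f(x)),\qquad\alpha=(S,T).
\end{equation}
Here the $P_\alpha$ are affine, $w$ does not depend on $\alpha$, and the $F_\alpha:\R^m\to\CC$ are analytic functions without a common zero. For type (M), this uses~\eqref{arc} and the connectedness of the graph, by which each ratio $q_S/q_{S'}$ is the exponential of an affine function of $f$.

Let $W$ be the span of the $P_\alpha$. It contains the equations of the $N$ level hyperplanes through $x^0$, and also a function that does not vanish at $x^0$. So $\dim W\geq m+1$.

Let $G$ be the connected component of $\Omega_0$ containing $x^0$. By analyticity, $P_\alpha F_\beta(f)=P_\beta F_\alpha(f)$ on $G$ for all $\alpha,\beta$. Let $x^1\in\overline G\cap\Omega$. Choose $\beta$ with $F_\beta(f(x^1))\neq0$, and define the $C^1$ function $w=P_\beta/F_\beta(f)$ near $x^1$. By continuity, the two sides of~\eqref{global} have the same value and gradient at $x^1$. So at this point
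$$(P_\alpha,\nabla P_\alpha)=F_\alpha(f)\,(w,\nabla w)+\big(0,\ w\,Df^{\top}\nabla F_\alpha(f)\big).$$
An affine function is determined by its value and gradient at one point. Therefore $\dim W\leq1+{\rm rank}\,Df(x^1)$, and $\dim W\leq1$ if $w(x^1)=0$. We conclude that $w(x^1)\neq0$ and $x^1\in\Omega_0$.

Thus $G$ is open and closed in $\Omega$, so $G=\Omega$. The map $f$ is an analytic submersion, and~\eqref{global} holds on $\Omega$ with $w$ nowhere zero. For types (A) and (M), the leading coefficients in $T$ show that $q$ and $q_S$ have no zeros in $\Omega$. \qed

\begin{Remark}\label{reading}{\rm (i) By the definition of a block system, the linear relations that $K$ imposes on the facet criteria involve only the sums $\sum_{i\in S}t_i$. Such a sum is determined by the two leading coefficients in type (A) and by the two extreme coefficients in type (M). It is constant in type (E). The remaining coefficients are free, as long as $f$ is real and a submersion. In particular, each family has finitely many parameters. All three types occur, by Example~\ref{three}.

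(ii) An arbitrary polyhedral ordering cone is a direct sum of rays and of indecomposable cones of dimension at least three. By Theorem~\ref{flat}, a submersion has the two-sided property if and only if its components along the rays are flat and its other components are as in Theorem~\ref{main}. So the classification covers every polyhedral ordering cone. For $K=\R^m_+$, it says that the pseudolinear objectives of Chew and Choo are the only ones.}
\end{Remark}

In two situations the list becomes very short.

\begin{Corollary}\label{short}
Let $K$ and $f$ satisfy the assumptions of Theorem~\ref{main}. Suppose that any $N-2$ of the vectors $\ell_i$ span $\R^m$. Then $f$ has the two-sided dichotomy property if and only if $f$ is projective, or $K$ is an order cone and $f$ is as in Example~\ref{logs}.
\end{Corollary}
\proof Only necessity needs a proof. For $i\neq j$, there is a dependence with $c_i\neq0$ and $c_j=0$. So all blocks are singletons, and type (E) is excluded.

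In type (A), the map $qf$ is affine. Normalize $q(x^0)=1$ at some point $x^0\in\Omega$. If ${\rm Im}\,q\not\equiv0$, then the affine map $({\rm Im}\,q)f$ vanishes on the hyperplane ${\rm Im}\,q=0$, which meets $\Omega$. It is then a constant vector times ${\rm Im}\,q$, so $f$ is constant, which is impossible. Hence $q$ is real and positive, and $f$ is projective.

In type (M), the graph of Step 5 has no added inner vertices. Represent its vertices by distinct affine functions $p_0,\dots,p_m$ with $p_a(x^0)=1$. In the coordinates of Step 5, and with $f_0=0$, formula~\eqref{arc} gives
$$d(f_b-f_a)=\lambda^{-1}d\log(p_b/p_a)\qquad(0\leq a,b\leq m).$$
The left-hand side is real. Comparing the poles of the right-hand side with those of its conjugate, we get $\{\bar p_a,\bar p_b\}=\{p_a,p_b\}$ for $a\neq b$. There are at least three vertices, so each $p_a$ is real, and then so is $\lambda$. Integrating and rescaling the $p_a$ gives~\eqref{logmap}. \qed

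\begin{Corollary}\label{entire}
Let $K$ be an indecomposable polyhedral ordering cone. A $C^1$ map $f:\R^n\to\R^m$ whose derivative is onto at some point has the two-sided dichotomy property if and only if it is affine.
\end{Corollary}
\proof Affine maps have the property by~\cite[Theorem~5.4]{H23}. Conversely, by Theorems~\ref{main} and~\ref{flat}, each $u_i$ is flat on $\R^n$. Its level sets are disjoint hyperplanes, so they are parallel. Thus $u_i(x)=\psi_i(\ip{a_i}{x})$ with $a_i=\nabla u_i(0)$. For a circuit $C$ with dependence $c$, we get $\sum_{i\in C}c_i\psi_i'(\ip{a_i}{x})a_i=0$. Hence $\psi_i'(\ip{a_i}{x})=\psi_j'(\ip{a_j}{x})$ for $i,j\in C$. Since $a_i$ and $a_j$ are not parallel for $i\neq j$, these derivatives are constant. \qed

\section{Generic Ordering Cones}\label{S6}

We measure the distance between two ordering cones by the Hausdorff distance between their intersections with the closed unit ball.

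\begin{Theorem}\label{generic}
Let $m\geq3$. For every $K$ in an open dense set of ordering cones in $\R^m$, a $C^2$ submersion has the two-sided dichotomy property if and only if it is projective.
\end{Theorem}
\proof Projective maps have the property by Remark~\ref{classes}. Call a homogeneous quadratic map $\theta:\R^m\to\R^m$ \textit{tangent} to $K$ if $\ip{\ell}{\theta(y)}=0$ whenever $y\in K$, $\ell\in K^*$ and $\ip{\ell}{y}=0$. Call it \textit{radial} if $\theta(y)\in\R y$ for all $y$. The radial maps form a linear space $\mathcal R$, and they are tangent to every cone. Let $\mathcal U$ be the set of ordering cones whose tangent maps are all radial.

\medskip
We first show that the interior of $\mathcal U$ is dense. Since $m\geq3$, the polyhedral cones with at least $\binom{m+2}{3}$ extreme rays are dense. This number is the dimension of the space of cubic forms. After a small generic perturbation of the generators, they are still extreme and no nonzero cubic form vanishes on all of them. Let $K$ be such a cone, and suppose that $K_k\to K$ with $K_k\notin\mathcal U$. Choose $\theta_k$ tangent to $K_k$, of unit norm, and in a fixed linear complement of $\mathcal R$. We may assume that $\theta_k\to\theta$, and then $\theta\notin\mathcal R$.

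Fix $\beta\in{\rm int}\,K^*$. For large $k$, the sets $B_k=\{z\in K_k:\ip{\beta}{z}=1\}$ are compact bases of $K_k$, and they converge to the corresponding base $B$ of $K$. Let $y$ be a vertex of $B$, and let $\ell\in K^*$ vanish on $B$ exactly at $y$. Let $y^k$ minimize $\ip{\ell}{\cdot}$ on $B_k$, with minimal value $s_k$. Then $y^k\to y$ and $s_k\to0$. The vector $\ell-s_k\beta$ lies in $K_k^*$ and is orthogonal to $y^k$. So $\ip{\ell-s_k\beta}{\theta_k(y^k)}=0$, and in the limit $\ip{\ell}{\theta(y)}=0$.

Such vectors $\ell$ span $y^\perp$, so $\theta(y)\in\R y$. The cubic forms $\theta_a(y)y_b-\theta_b(y)y_a$ therefore vanish on all extreme rays of $K$, and hence identically. This gives $\theta\in\mathcal R$, a contradiction. Thus $K$ is an interior point of $\mathcal U$.

\medskip
Now let $K\in\mathcal U$, and let $f$ be a $C^2$ submersion with the two-sided property. Fix $x\in\Omega$ and put $A=Df(x)$. By~\eqref{second} for $K$ and $-K$, the map $y\mapsto D^2f(x)(Ly,Ly)$ is tangent to $K$ for every linear right inverse $L$ of $A$. It is therefore radial. Each $v\notin\ker A$ lies in the range of some such $L$, so $D^2f(x)(v,v)\in\R Av$.

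For any $\ell\in\R^m\setminus\{0\}$, the subspace $\ker A$ is nowhere dense in the hyperplane $\{v:\ip{\ell}{Av}=0\}$. By continuity, $\ip{\ell}{D^2f(x)(v,v)}=0$ on this hyperplane. So~\eqref{second} holds for every ordering cone. By Theorem~\ref{criterion}, $f$ has the two-sided property for every ordering cone.

Apply this to the cone with the normals $\ell_j=(1,j,\dots,j^{m-1})$, $j=1,\dots,m^2$. It consists of the polynomials of degree less than $m$ that are nonnegative at $1,\dots,m^2$. The polynomials $(s-j)^2-\frac12$ show that no inequality is redundant. Any $m$ normals are linearly independent. So the cone is indecomposable and satisfies the hypothesis of Corollary~\ref{short}. It is not an order cone, because an order cone has at most $m(m+1)/2$ facets. Hence $f$ is projective. \qed

\end{document}
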